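# The Exact Price of Feedback in the Many Instruments Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-adjustments for many instruments assume that past errors do not affect future instruments. We determine what can be estimated when the instruments are merely predetermined and their Gram matrix is bounded. The Shannon transform of the bound defines an explicit threshold $F_0>0$ for the first-stage strength $F$. If $F\le F_0$, no estimator of the causal effect is consistent. If $F>F_0$, the minimax variance is that of an oracle who knows the first stage, with $F$ replaced by $F-F_0$. We attain it by applying the usual trace adjustment to a triangular factor of the Ridge residual matrix. The results hold for every finite limiting ratio of instruments to observations, including zero.

## 1 Introduction

In this paper, we derive the minimax variance for a causal effect when many instrumental variables (IV) are predetermined but not strictly exogenous, and we construct an estimator that attains it. Our starting point is the bias-adjusted two-stage least-squares (2SLS) Ridge estimator of Farbmacher, Groh, Mühlegger and Vollert (2024). They use random matrix theory (RMT) to compute how much first-stage signal a bias-adjustment costs.

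Under strict exogeneity, the theory is well developed. With $k$ instruments, consistent estimation is possible exactly when the concentration parameter grows faster than $\sqrt k$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Limited information maximum likelihood (Liml) is efficient among invariant procedures (Chioda and Jansson, 2009). These results condition on the whole instrument matrix. That is not legitimate when the instruments are lagged economic series, or are chosen by someone who has seen earlier outcomes.

We show that allowing for such feedback has an exact price. Let $F$ be the concentration parameter per instrument, measured against the part $u$ of the first-stage error that is uncorrelated with the structural error $\varepsilon$. The minimax variance of $\sqrt k(\widehat\beta-\beta)$ is

$$V^*=\frac{\sigma_\varepsilon^2}{\sigma_u^2\,(F-F_0)},\qquad F_0=\frac{e^{\gamma\mathcal V}-1}{\gamma},$$

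where $\gamma=\lim k/n$ and $\mathcal V$ is the Shannon transform of the matrix that bounds the instruments. An oracle who knew the first stage would have the same variance with $F_0=0$. Below the threshold, a single distribution of the data is compatible with every value of $\beta$, although the concentration parameter is of order $k$. Above it, a closed-form estimator attains the bound without any model of the feedback.

We assume conditional homoskedasticity, an upper bound on the Gram matrix and a quadratic bound on the first-stage coefficients. We do not assume stationarity, mixing, sparsity or a finite feedback horizon. The threshold holds for martingale difference errors. The variance is exact for normal errors under a stability condition. Without stability, we show that $V^*$ still gives the exact exponent of the minimax error probability, but we do not obtain a normal limit.

Closest to our study in econometrics are Mikusheva and Sølvsten (2023), who show that feedback makes least-squares with many regressors inconsistent and who correct for linear feedback with finitely many lags. Building the instrument from past data alone is proposed by Mikusheva (2021), and Della Vecchia and Basu (2023) study an online version of 2SLS. In statistics, Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) use adaptively chosen regressors to study the limits of estimation in a single equation. To our knowledge, neither the threshold $F_0$ nor the variance $V^*$ appears in the literature. Further borrowed ideas are credited where we use them.

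## 2 Model and 2SLS Estimation

For $t=1,\dots,n$ we observe

$$y_t=\beta x_t+\varepsilon_t,\qquad x_t=z_t'\pi+\nu_t, \tag{2.1}$$

where $\pi\in\mathbb R^k$ is non-random. We stack the observations in $y$, $x$ and the $n\times k$ matrix $Z$.

**Assumption 1 (Model).** There is a filtration $(\mathcal F_t)$ such that $z_t$ is $\mathcal F_{t-1}$-measurable and $(\varepsilon_t,\nu_t)$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the errors have mean zero, uniformly bounded fourth moments and a constant covariance matrix $\Omega$ with entries $\sigma_\varepsilon^2,\sigma_{\varepsilon\nu},\sigma_\nu^2$. Both $\beta$ and $\Omega$ may depend on $n$, but they converge, and the limit of $\Omega$ is positive definite.

We call the errors *normal* if their conditional distribution is normal. Let $\rho$ be their correlation and put

$$\kappa=\sigma_{\varepsilon\nu}/\sigma_\varepsilon^2,\qquad u=\nu-\kappa\varepsilon,\qquad \sigma_u^2=\sigma_\nu^2(1-\rho^2),\qquad w=x-\kappa\varepsilon=Z\pi+u .$$

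**Assumption 2 (High-Dimensional Asymptotics).**

a) $k\to\infty$ and $k/n\to\gamma\in[0,\infty)$.

b) $\Psi$ is a non-random positive semidefinite $k\times k$ matrix of rank at most $n$ with uniformly bounded eigenvalues. Its spectral distribution converges to the law of a random variable $Y$ with $\mathrm E[Y]>0$.

c) $Z'Z/n\preceq\Psi$ with probability tending to one.

**Assumption 3 (First Stage).** For constants $\lambda>0$ and $0<F\le\overline F\equiv \mathrm E[Y]/\lambda$,

a) $n\lambda\,\pi'\Psi(\Psi+\lambda I_k)^{-1}\pi\le\sigma_u^2\operatorname{tr}\big(\Psi(\Psi+\lambda I_k)^{-1}\big)+o(k)$,

b) $\|Z\pi\|^2\ge k\sigma_u^2F-o_p(k)$.

We write $\mathcal M$ for the set of all sequences of models that satisfy Assumptions 1–3 with given $k$, $\Psi$, $\lambda$ and $F$. Two cases explain the assumptions.

First, let $\Psi=I_k$. Then Assumption 2c bounds the largest eigenvalue of $Z'Z/n$, and Assumption 3a reads $n\|\pi\|^2/(k\sigma_u^2)\le\overline F+o(1)$. Thus $\overline F$ is the largest strength that the normalization permits, and $F$ is the strength that is guaranteed.

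Second, take the strictly exogenous instruments of Farbmacher et al. (2024), for any $\gamma>0$, with independent $N(0,\alpha^2/k)$ coefficients. Conditionally on $(Z,\pi)$, this model belongs to $\mathcal M$ with

$$\Psi=Z'Z/n,\qquad \lambda=\gamma\sigma_u^2/\alpha^2,\qquad F=\overline F. \tag{2.2}$$

Let $P_\lambda=Z(Z'Z+n\lambda I_k)^{-1}Z'$ be the Ridge smoother. Their bias-adjusted estimator is

$$\frac{x'S_\lambda y}{x'S_\lambda x},\qquad S_\lambda=P_\lambda-\frac{\operatorname{tr}P_\lambda}{n}I_n. \tag{2.3}$$

## 3 Results from Random Matrix Theory

Let $m(-\lambda)=\mathrm E[1/(Y+\lambda)]$ be the Stieltjes transform. Farmbacher et al. (2024) interpret $p(-\lambda)=1-\lambda m(-\lambda)$ as the unit price of a bias-adjustment. We need an integral of this price, the Shannon transform (Tulino and Verdú, 2004):

$$\mathcal V=\mathrm E\log(1+Y/\lambda)=\int_\lambda^\infty\frac{p(-s)}{s}\,ds .$$

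The threshold is

$$F_0=\lim_{n\to\infty}\frac nk\Big(\det(I_k+\Psi/\lambda)^{1/n}-1\Big)=\begin{cases}(e^{\gamma\mathcal V}-1)/\gamma,&\gamma>0,\\ \mathcal V,&\gamma=0.\end{cases} \tag{3.1}$$

Since $\Psi$ has rank at most $n$, the inequality of arithmetic and geometric means gives $F_0\le\overline F$.

We use three lemmas, all proved in Appendix A. For $a\in\mathbb R^n$, define the Ridge forecast from past data and its leverage,

$$\widehat a_t=z_t'\Big(n\lambda I_k+\sum_{s<t}z_sz_s'\Big)^{-1}\sum_{s<t}z_sa_s,\qquad q_t=z_t'\Big(n\lambda I_k+\sum_{s<t}z_sz_s'\Big)^{-1}z_t .$$

Let $L_\lambda$ be the lower triangular matrix given by

$$(L_\lambda a)_t=d_t(a_t-\widehat a_t),\qquad d_t=(1+q_t)^{-1/2}.$$

These are Ridge versions of the recursive residuals of Brown, Durbin and Evans (1975). The first lemma is known (see Zhdanov and Kalnishkan, 2013).

**Lemma 3.1.** *For every $Z$, $\;L_\lambda'L_\lambda=I_n-P_\lambda$ and $\prod_t(1+q_t)=\det\big(I_k+Z'Z/(n\lambda)\big)$.*

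The second lemma bounds the cost of learning $\pi$ sequentially, whatever the feedback.

**Lemma 3.2.** *Under Assumptions 1, 2 and 3a,*

$$\|L_\lambda w\|^2+\sigma_u^2\sum_t\log(1+q_t)\le\|u\|^2+\sigma_u^2\log\det(I_k+\Psi/\lambda)+o_p(k).$$

The usual regret bound for Ridge forecasts (Kakade and Ng, 2005) has the additional term $n\lambda\|\pi\|^2$, which would change $F_0$. Its absence parallels the fact that feedback does not raise the capacity of a white Gaussian channel (Kadota, Zakai and Ziv, 1971).

The third lemma shows that the instruments can impose this cost in full, evenly over time, while avoiding two directions in each period.

**Lemma 3.3.** *Under Assumptions 2a and 2b, define $q$ by*

$$n\log(1+q)=\log\det(I_k+\Psi/\lambda)-\sqrt k,$$

*so that $nq/k\to F_0$. Suppose that two vectors in $\mathbb R^k$, which may depend on the past, are announced before each period. For large $n$, there is a measurable rule that chooses $z_t$ orthogonal to both and guarantees*

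$$q_t=q\ \text{ for all }t,\qquad Z'Z/n\preceq\Psi,\qquad \operatorname{tr}(\Psi-Z'Z/n)=O(\sqrt k).$$

Without the orthogonality constraints, equal leverages can be obtained from the geometric mean decomposition of Jiang, Hager and Li (2005). The trace bound implies that $Z'Z/n$ has the same limiting spectral distribution as $\Psi$, although a vanishing fraction of its eigenvalues may be much smaller.

## 4 2SLS Estimation under Feedback

### 4.1 Bias Approximation

One-period feedback into a single instrument already makes (2.3) inconsistent. The mechanism is the one that Mikusheva and Sølvsten (2023) found for least-squares.

Let the errors be normal and $x_t=\alpha\zeta_t+\nu_t$. The instrument $\zeta_t$ equals $\vartheta\varepsilon_{t-1}$ plus independent normal white noise, and has variance one. Let $Z=[\zeta,Z_2]$ with $Z_2$ non-random, and put $M=(I_n+Z_2Z_2'/(n\lambda))^{-1}$.

**Proposition 4.1.** *Suppose that $n^{-1}\sum_tM_{tt}\to c_0$ and $n^{-1}\sum_tM_{t,t-1}\to c_1$, and let $\delta=c_1\vartheta\sigma_{\varepsilon\nu}$. If the denominator on the right is not zero,*

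$$\frac{x'S_\lambda y}{x'S_\lambda x}-\beta\to_p\frac{c_1\vartheta\sigma_\varepsilon^2(\delta-\alpha\lambda)}{\alpha^2c_0^2+\delta^2-2\alpha\lambda\delta}.$$

*Proof.* See Appendix B. ∎

For example, if $Z_2$ consists of dummies for consecutive pairs of periods, scaled so that $Z_2'Z_2=nI$, then $c_1=-1/(4+4\lambda)$.

### 4.2 Limits of Bias-Adjustment

One might hope for a different adjustment that works for every form of feedback. Below the threshold there is none.

**Theorem 4.2.** *Let $F\le F_0$. There are distributions $\mathbb P_n$ of the data with the following properties.*

*a) The pairs $(y_t,x_t)$ are i.i.d. normal, each independent of $z_t$ and of the past.*

*b) For every $\beta\in\mathbb R$, $\mathbb P_n$ is within $o(1)$ in total variation of a mixture of models with normal errors and causal effect $\beta$. Any choice of one component for each $n$ belongs to $\mathcal M$.*

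*Hence every test between two values of $\beta$ has error probabilities that sum to at least $1-o(1)$ at some pair of members of $\mathcal M$. No estimator is consistent on $\mathcal M$.*

*Proof.* See Appendix C. ∎

In the construction, each new instrument vector is orthogonal to the current Ridge coefficients of both $y$ and $x$. The first stage is present in every period, but what has been learned about it never helps to predict the next observation.

### 4.3 Recursive Bias-Adjustment

By Lemma 3.1, $S_\lambda$ is proportional to $I_n-L_\lambda'L_\lambda/(\operatorname{tr}(L_\lambda'L_\lambda)/n)$. We propose to make the same adjustment with $L_\lambda$ in place of $L_\lambda'L_\lambda$:

$$K_\lambda=I_n-L_\lambda/\bar d,\qquad \bar d=\operatorname{tr}(L_\lambda)/n. \tag{4.1}$$

This matrix has trace zero, which removes the usual many instruments bias. It is also lower triangular, which removes the feedback bias.

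The estimator has two steps. First, use the two columns of $H=K_\lambda[y,x]$ as instruments:

$$\widetilde\beta=\frac{x'HH'y}{x'HH'x},\qquad \widetilde\varepsilon=y-x\widetilde\beta .$$

Second, remove the structural error from $x$, as Liml does implicitly (see Hansen, Hausman and Newey, 2008), and form a single instrument:

$$\widetilde w=x-\widetilde\varepsilon\,\frac{\widetilde\varepsilon'x}{\widetilde\varepsilon'\widetilde\varepsilon},\qquad h=K_\lambda\widetilde w,\qquad \widehat\beta_\lambda=\frac{h'y}{h'x}. \tag{4.2}$$

We call $\widehat\beta_\lambda$ the recursive Ridge estimator. It does not use $\Psi$, $F$ or $\Omega$.

**Theorem 4.3.** *Let $F>F_0$. For every member of $\mathcal M$,*

$$2w'K_\lambda w-\|K_\lambda w\|^2\ge k\sigma_u^2(F-F_0)-o_p(k), \tag{4.3}$$

*and $\widehat\beta_\lambda-\beta=O_p(k^{-1/2})$.*

*Proof.* See Appendix D. ∎

Evaluating (3.1) gives the following special case of Theorems 4.2 and 4.3.

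**Corollary 4.3.1.** *Let $\Psi=I_k$ and $k\le n$. A consistent estimator on $\mathcal M$ exists if and only if*

$$F>\frac{(1+\overline F)^\gamma-1}{\gamma}\quad(\gamma>0),\qquad\qquad F>\log(1+\overline F)\quad(\gamma=0).$$

The threshold does not vanish when $k/n\to0$. Even if $k$ grows very slowly, the concentration parameter must exceed a fixed multiple of $k$. As $\gamma\uparrow1$, the threshold rises to $\overline F$ and absorbs the whole signal.

## 5 Variance and Choice of the Tuning Parameter

### 5.1 Variance Estimation and Minimax Variance

Let $F>F_0$. Evaluated at the limit of $\Omega$, the bound is

$$V^*=\frac{\sigma_\varepsilon^2}{\sigma_u^2(F-F_0)}. \tag{5.1}$$

For inference we use the textbook formula for just-identified IV,

$$\widehat{\operatorname{Var}}(\widehat\beta_\lambda)=\frac{\widetilde\varepsilon'\widetilde\varepsilon}{n}\,\frac{h'h}{(h'x)^2}.$$

As in stochastic regression generally (Lai and Wei, 1982), we obtain a normal limit when the information is asymptotically non-random. We call a member of $\mathcal M$ *stable* if $\bar d$ and $\|K_\lambda w\|^2/k$ differ by $o_p(1)$ from non-random sequences.

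Let $\ell\ge0$ be a bounded, symmetric, lower semicontinuous loss that is nondecreasing on $[0,\infty)$.

**Theorem 5.1.** *Let $F>F_0$. Let $\mathcal M_\Omega$ consist of the stable members of $\mathcal M$ with normal errors whose covariance converges to a given $\Omega$. Every sequence of estimators $\widehat\beta$ satisfies*

$$\sup_{\mathcal M_\Omega}\ \liminf_{n\to\infty}\ \mathrm E\,\ell\big(\sqrt k(\widehat\beta-\beta)\big)\ \ge\ \mathrm E\,\ell\big(N(0,V^*)\big).$$

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *Let $F>F_0$ and consider any member of $\mathcal M$.*

*a) $k\,\widehat{\operatorname{Var}}(\widehat\beta_\lambda)\le V^*+o_p(1)$.*

*b) If the errors are normal and the model is stable, then $(\widehat\beta_\lambda-\beta)/\widehat{\operatorname{Var}}(\widehat\beta_\lambda)^{1/2}\to_dN(0,1)$. Hence*

$$\limsup_{n\to\infty}\mathrm E\,\ell\big(\sqrt k(\widehat\beta_\lambda-\beta)\big)\le \mathrm E\,\ell\big(N(0,V^*)\big).$$

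*c) If the errors are normal, whether or not the model is stable, then for all $r\ge1$,*

$$\limsup_{n\to\infty}\ \Pr\big(\sqrt k\,|\widehat\beta_\lambda-\beta|>r\big)\le Cr^2\exp\Big(-\frac{r^2}{2V^*}\Big),$$

*where $C$ depends only on the class $\mathcal M$ and the limit of $\Omega$.*

*Proof.* See Appendix E. ∎

By part b), the recursive Ridge estimator is asymptotically minimax on $\mathcal M_\Omega$ for every such loss. By part c) and Theorem 5.1 with an indicator loss, the minimax error probability without stability is $\exp\{-(1+o(1))r^2/(2V^*)\}$ as $r\to\infty$.

Table 1 compares $V^*$ with the variance of Liml under strict exogeneity (Bekker, 1994). In our notation,

$$V_{\text{Liml}}=\frac{\sigma_\varepsilon^2}{\sigma_u^2}\Big(\frac1F+\frac1{(1-\gamma)F^2}\Big).$$

For $\Psi=I_k$, $\gamma<1$ and $F=\overline F$, the ratio $V^*/V_{\text{Liml}}$ tends to two as $F\to0$ and to one as $F\to\infty$.

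| | $\gamma=0$ | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=0.75$ |
|---|---|---|---|---|
| $\overline F=1$ | 0.69 (1.63) | 0.76 (1.76) | 0.83 (1.94) | 0.91 (2.20) |
| $\overline F=5$ | 1.79 (1.30) | 2.26 (1.44) | 2.90 (1.70) | 3.78 (2.27) |
| $\overline F=20$ | 3.04 (1.12) | 4.56 (1.21) | 7.17 (1.42) | 11.75 (2.02) |

*Table 1: The threshold $F_0$ for $\Psi=I_k$ and, in parentheses, $V^*/V_{\text{Liml}}$ at $F=\overline F$. All entries are computed from the formulas.*

### 5.2 Optimal Choice of the Tuning Parameter

The penalty $\lambda$ of Assumption 3 is a minimax choice. In the random coefficients case (2.2), let $F_\nu=\alpha^2/(\gamma\sigma_\nu^2)$ be the usual population first-stage statistic. Then

$$\lambda=\frac{1-\rho^2}{F_\nu}.$$

For the estimator (2.3), Farbmacher et al. (2024) obtain $(1+\rho^2)/F_\nu$. The sign differs because (4.2) removes the structural error from the first stage, so that endogeneity lowers the first-stage noise.

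In the same case, let $\underline Y$ follow the limiting spectral distribution of $ZZ'/n$. Then

$$\gamma(\overline F-F_0)=\mathrm E[1+\underline Y/\lambda]-\exp \mathrm E\log(1+\underline Y/\lambda).$$

The information that survives feedback is the gap between an arithmetic and a geometric mean. It is positive whenever $\underline Y$ is not constant, also for $\gamma>1$.

The penalty can be selected from the data. Let $\Lambda$ be a fixed finite set of positive numbers. In the first step, let $H$ collect the columns $K_l[y,x]$ for all $l\in\Lambda$. In the second step, use

$$\widehat\lambda=\arg\min_{l\in\Lambda}\frac{\|L_l\widetilde w\|^2}{(\operatorname{tr}L_l)^2},$$

a triangular version of generalized cross-validation.

**Corollary 5.2.1.** *If $\lambda\in\Lambda$ and $F>F_0$, the resulting estimator is $\sqrt k$-consistent and satisfies Theorem 5.2a and 5.2c, with $C$ depending also on $\Lambda$. It satisfies Theorem 5.2b if $\widehat\lambda$ converges in probability to a value at which the model is stable.*

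*Proof.* See Appendix E. ∎

## 6 Conclusion

When many instruments are only predetermined, an amount $F_0$ of first-stage strength cannot be used by any estimator. This amount is an explicit function of the Shannon transform of the bound on the instruments. The remaining strength can be used in full by a triangular version of the Ridge bias-adjustment, with conventional standard errors in stable models with normal errors.

The bound is a worst case over all forms of feedback, and the least favorable instruments depend on the entire past. Restricting the feedback may therefore allow smaller variances. We have not treated conditional heteroskedasticity or serially correlated errors.

## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica 62*, 657–681.

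Brown, R. L., J. Durbin and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B 37*, 149–192.

Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. *Econometrica 72*, 295–306.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica 73*, 1673–1692.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory 25*, 793–805.

Della Vecchia, R. and D. Basu (2023). Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.

Farbmacher, H., R. Groh, M. Mühlegger and G. Vollert (2024). Revisiting the many instruments problem using random matrix theory. arXiv:2408.08580, revised version.

Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. *Journal of Business & Economic Statistics 26*, 398–422.

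Jiang, Y., W. W. Hager and J. Li (2005). The geometric mean decomposition. *Linear Algebra and its Applications 396*, 373–384.

Kadota, T. T., M. Zakai and J. Ziv (1971). Mutual information of the white Gaussian channel with and without feedback. *IEEE Transactions on Information Theory 17*, 368–371.

Kakade, S. M. and A. Y. Ng (2005). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems 17*.

Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics 10*, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

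Lin, L., M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Mikusheva, A. (2021). Many weak instruments in time series econometrics. Working paper, MIT.

Mikusheva, A. and M. Sølvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies 89*, 2663–2686.

Tulino, A. M. and S. Verdú (2004). Random matrix theory and wireless communications. *Foundations and Trends in Communications and Information Theory 1*, 1–182.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhdanov, F. and Y. Kalnishkan (2013). An identity for kernel ridge regression. *Theoretical Computer Science 473*, 157–178.

## Appendix A: Proof of Lemmas

Throughout the appendices we drop the subscript on $L_\lambda$ and $K_\lambda$ and write

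$$\tilde z_t=\frac{z_t}{\sqrt{n\lambda}},\qquad \tilde\pi=\sqrt{n\lambda}\,\pi,\qquad g=Z\pi,$$

$$A_t=I+\sum_{s\le t}\tilde z_s\tilde z_s',\qquad \overline A=I+\Psi/\lambda,\qquad B=\overline A^{-1}.$$

The matrix $\tilde Z$ has rows $\tilde z_t'$, and $R$ is a bound on the eigenvalues of $\Psi/\lambda$.

We may assume that $A_n\preceq\overline A$ surely. Otherwise, set $z_t=0$ from the first period in which this would fail, and recompute $x$ and $y$ from the same errors. This preserves Assumption 1 and changes the data with probability tending to zero. Then

$$q_t\le\|\tilde z_t\|^2\le R,\qquad \sum_t\|\tilde z_t\|^2\le Rk .$$

Assumption 3a reads $\tilde\pi'(I-B)\tilde\pi\le\sigma_u^2\operatorname{tr}(I-B)+o(k)$. In particular,

$$\|g\|^2\le\tilde\pi'(\overline A-I)\tilde\pi\le(1+R)\,\tilde\pi'(I-B)\tilde\pi=O(k). \tag{A.1}$$

### Proof of Lemma 3.1

The claim is algebraic, so we fix $Z$. Let $a=\tilde Zb+e$, where $b$ and $e$ are independent standard normal vectors. Then $a\sim N(0,I+\tilde Z\tilde Z')$, and $a_t$ given $a_1,\dots,a_{t-1}$ is $N(\widehat a_t,1+q_t)$. Equating the two expressions for the density of $a$ gives

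$$L'L=(I+\tilde Z\tilde Z')^{-1}=I-P_\lambda,\qquad \prod_t(1+q_t)=\det(I+\tilde Z\tilde Z')=\det A_n .\qquad∎$$

It follows that $L$ is a contraction and that

$$\|Lw\|^2=\min_b\big\{\|w-\tilde Zb\|^2+\|b\|^2\big\}=\|u\|^2+\|\tilde\pi\|^2-\xi'A_n^{-1}\xi,\qquad \xi=\tilde Z'u-\tilde\pi. \tag{A.2}$$

The minimizer is $\tilde\pi+A_n^{-1}\xi$.

### Proof of Lemma 3.2

Let $\eta_t=\sum_{s\le t}\tilde z_su_s$. Since $A_n^{-1}\succeq B$,

$$\xi'A_n^{-1}\xi\ge\tilde\pi'B\tilde\pi-2\tilde\pi'B\eta_n+\sum_tu_t^2\,\tilde z_t'B\tilde z_t+2\sum_tu_t\,\tilde z_t'B\eta_{t-1}.$$

The matrix $B$ is non-random, so $\tilde\pi'B\eta_n$ is a martingale. Its variance is at most $\sigma_u^2\tilde\pi'B(\overline A-I)B\tilde\pi\le\sigma_u^2\tilde\pi'(I-B)\tilde\pi=O(k)$. The first sum equals $\sigma_u^2\operatorname{tr}(B(A_n-I))+O_p(\sqrt k)$, because $\sum_t\|\tilde z_t\|^4\le R^2k$.

The last sum is a martingale with variance $\sigma_u^2\,\mathrm E\sum_t(\tilde z_t'B\eta_{t-1})^2$. To bound it, assign period $t$ to epoch $j\ge1$ if

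$$(j-1)\sqrt k<\sum_{s\le t}\|\tilde z_s\|^2\le j\sqrt k .$$

This event is $\mathcal F_{t-1}$-measurable. There are $O(\sqrt k)$ epochs, and $\sum\|\tilde z_t\|^2\le\sqrt k+R$ within each. For $t$ in epoch $j$, write $\eta_{t-1}=\eta^{(j)}+\Delta_{t-1}^{(j)}$, where $\eta^{(j)}$ collects the terms from earlier epochs. Summing over the epoch,

$$\sum(\tilde z_t'B\eta^{(j)})^2\le R\|\eta^{(j)}\|^2,\qquad \sum(\tilde z_t'B\Delta_{t-1}^{(j)})^2\le(\sqrt k+R)\max_t\|\Delta_t^{(j)}\|^2 .$$

The first bound has expectation at most $\sigma_u^2R^2k$. By Doob's inequality, the second has expectation at most $4\sigma_u^2(\sqrt k+R)^2$. The variance is therefore $O(k^{3/2})$, and

$$\xi'A_n^{-1}\xi\ge\tilde\pi'B\tilde\pi+\sigma_u^2\operatorname{tr}(BA_n)-\sigma_u^2\operatorname{tr}B-o_p(k).$$

By concavity, $\log\det A_n\le\log\det\overline A+\operatorname{tr}(BA_n)-k$. We combine these two bounds with (A.2). The random term $\operatorname{tr}(BA_n)$ cancels, which leaves

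$$\|Lw\|^2+\sigma_u^2\log\det A_n\le\|u\|^2+\sigma_u^2\log\det\overline A+\big[\tilde\pi'(I-B)\tilde\pi-\sigma_u^2\operatorname{tr}(I-B)\big]+o_p(k).$$

The bracket is at most $o(k)$ by Assumption 3a. ∎

### Proof of Lemma 3.3

For large $n$ we have $0<q\le R$, since $\mathcal V>0$ and $\log\det\overline A\le n\log(1+R)$. Suppose that $t$ periods have been completed with leverage $q$ and $A_t\preceq\overline A$. Put

$$E_t=A_t^{-1/2}(\overline A-A_t)A_t^{-1/2}.$$

Its eigenvalues lie in $[0,R]$, and by Lemma 3.1,

$$\log\det(I+E_t)=\sqrt k+(n-t)\log(1+q). \tag{A.3}$$

Call an eigenvalue *large* if it is at least $q$, and *small* if it lies in $(0,q)$. Let $N_t^+$ and $N_t^-$ be their numbers.

*The rule.* We take $\tilde z_{t+1}=\sqrt q\,A_t^{1/2}v$ for a unit vector $v$ in the range of $E_t$. This gives $q_{t+1}=q$. Orthogonality to the announced vectors imposes two homogeneous linear constraints on $v$. With $E_t^\dagger$ the Moore–Penrose inverse, $A_{t+1}\preceq\overline A$ holds if and only if $q\,v'E_t^\dagger v\le1$. In the case of equality, $\operatorname{rank}E_{t+1}=\operatorname{rank}E_t-1$, and we call the step *tight*.

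Suppose that $N_t^+\ge3$. The eigenvectors of the large eigenvalues then span a space containing a unit vector that meets both constraints. This vector has $q\,v'E_t^\dagger v\le1$, and we use it if $N_t^-\le2$.

If $N_t^-\ge3$, the small eigenvalues likewise give a unit vector that meets both constraints and has $q\,v'E_t^\dagger v>1$. By continuity, some unit vector in the span of these two gives a tight step, and we use that one. In both cases the eligible vectors form a nonempty compact set that depends semialgebraically on $A_t$ and the announced vectors. The lexicographically smallest is a measurable choice.

*The rule never stops.* It remains to show that $N_t^+\ge3$ for all $t<n$. By Sylvester's law of inertia, $N_t^+$ is the number of nonnegative eigenvalues of $\overline A-(1+q)A_t$. Each step changes this matrix by rank one, so $N_{t+1}^+\ge N_t^+-1$.

Since $N_t^-=\operatorname{rank}E_t-N_t^+$, a tight step does not increase $N_t^-$, and any other step increases it by at most one. Other steps occur only when $N_t^-\le2$. Hence either $N_t^-\le3$, or all steps so far were tight and $N_t^-\le\operatorname{rank}\Psi-t\le n-t$. In both cases $N_t^-\le n-t+2$. If $N_t^+\le2$, then (A.3) gives

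$$\sqrt k+(n-t)\log(1+q)\le2\log(1+R)+(n-t+2)\log(1+q),$$

which is false for large $k$.

Finally, (A.3) at $t=n$ gives $\operatorname{tr}E_n=O(\sqrt k)$, and $\operatorname{tr}(\overline A-A_n)\le(1+R)\operatorname{tr}E_n$. ∎

### A central limit argument

We use the following fact twice. Let $X_t$ be predictable and let $e_t$ be conditionally $N(0,1)$. If $k^{-1}\sum X_t^2-v_n\to_p0$ for a bounded non-random sequence $v_n\ge0$, then

$$\mathrm E\exp\Big(is\sum X_te_t/\sqrt k\Big)-e^{-s^2v_n/2}\to0\quad\text{for every }s. \tag{A.4}$$

To see this, set $X_t=0$ from the first period in which $\sum X_t^2$ would exceed $(v_n+1)k$. This matters with probability tending to zero. Then $\exp\big(is\sum X_te_t/\sqrt k+s^2\sum X_t^2/(2k)\big)$ is a bounded martingale with mean one, and (A.4) follows by bounded convergence.

## Appendix B: Proof of Proposition 4.1

By the Sherman–Morrison formula,

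$$I-P_\lambda=M-\frac{M\zeta\zeta'M}{n\lambda+\zeta'M\zeta},$$

and so $\operatorname{tr}(I-P_\lambda)/n\to c_0$. The following are Gaussian quadratic forms with variance $O(1/n)$, and they converge to the limits of their means:

$$\frac{\zeta'M\zeta}{n}\to_pc_0,\quad \frac{\zeta'M\varepsilon}{n}\to_pc_1\vartheta\sigma_\varepsilon^2,\quad \frac{\zeta'M\nu}{n}\to_p\delta,\quad \frac{\nu'M\varepsilon}{n}\to_pc_0\sigma_{\varepsilon\nu},\quad \frac{\nu'M\nu}{n}\to_pc_0\sigma_\nu^2 .$$

Substituting $x=\alpha\zeta+\nu$ gives

$$\frac{x'S_\lambda\varepsilon}{n}\to_pc_1\vartheta\sigma_\varepsilon^2\Big(\frac{\alpha c_0+\delta}{\lambda+c_0}-\alpha\Big),\qquad \frac{x'S_\lambda x}{n}\to_p\frac{(\alpha c_0+\delta)^2}{\lambda+c_0}-2\alpha\delta .$$

The ratio is the stated limit. ∎

## Appendix C: Proof of Theorems 4.2 and 5.1

Fix $\beta_0$ and $\Omega$, with the corresponding $\kappa$, $\sigma_\varepsilon$ and $\sigma_u$. Take $q$ from Lemma 3.3 and set

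$$\omega^2=\sigma_u^2(1+q),\qquad J_n=\sigma_u^2\max(F-F_0,0)/\omega^2 .$$

Both converge, and we write $J=\lim J_n$. Define the invertible linear transformation of the data

$$a_t=(y_t-\beta_0x_t)/\sigma_\varepsilon,\qquad b_t=(x_t-\kappa\sigma_\varepsilon a_t)/\omega .$$

*Step 1: The instruments.* Use Lemma 3.3 to choose $z_t$ orthogonal to the Ridge coefficient of $a$ computed from the past. Thus $\widehat a_t=0$ for all $t$. From the first period $t$ with $\sum_{s<t}\widehat b_s^2\ge kJ_n$ onwards, choose $z_t$ orthogonal also to the Ridge coefficient of $b$, so that $\widehat b_t=0$. This makes $z_t$ a fixed function of past data. We use the same function in all the models below.

*Step 2: The models.* For an angle $\theta$, put

$$a^\theta=a\cos\theta-b\sin\theta,\qquad b^\theta=a\sin\theta+b\cos\theta .$$

In model $(\theta,\pi)$ the data are generated by

$$a_t^\theta\sim N(0,1),\qquad \omega b_t^\theta=z_t'\pi+u_t,\qquad u_t\sim N(0,\sigma_u^2),$$

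where $a_t^\theta$ and $u_t$ are independent of each other and of the past. Suppose that $c_\theta=\cos\theta+(\kappa\sigma_\varepsilon/\omega)\sin\theta$ is not zero. Solving for $x$ and $y$ gives

$$x_t=c_\theta(z_t'\pi+u_t)+(\kappa\sigma_\varepsilon\cos\theta-\omega\sin\theta)\,a_t^\theta,$$

$$y_t=\beta_\theta x_t+\frac{\sigma_\varepsilon}{c_\theta}a_t^\theta,\qquad \beta_\theta=\beta_0+\frac{\sigma_\varepsilon\sin\theta}{\omega c_\theta}.$$

This is model (2.1) with normal errors. At $\theta=0$ its parameters are $(\beta_0,\pi,\Omega)$, and $\beta_\theta$ takes every real value as $\theta$ varies. Both $\pi$ and $u$ are multiplied by $c_\theta$. Assumption 3 for this model is therefore the same as Assumption 3 written in terms of $\pi$ and $\sigma_u$.

*Step 3: The mixtures.* Draw $\tilde\pi\sim N(0,\sigma_u^2I_k)$, in the spirit of Chamberlain and Imbens (2004), and let $\mathbb P_\theta$ be the resulting law of the data. The instruments are functions of past data, so the posterior of $\tilde\pi$ after $t$ periods is normal. Its mean is the Ridge coefficient of $\omega b^\theta$ on $\tilde z$, and its covariance is $\sigma_u^2A_t^{-1}$.

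Since $\widehat a_t=0$ and $q_t=q$, the law of $g_t=z_t'\pi$ given past data is $N(\mu_t,q\sigma_u^2)$, where $\mu_t=\omega\widehat b_t\cos\theta$. Hence $(a_t^\theta,b_t^\theta)$ given past data is normal with mean $(0,\widehat b_t\cos\theta)$ and covariance $I_2$. Rotating back,

$$(a_t,b_t)\mid\text{past data}\ \sim\ N\big(\widehat b_t\cos\theta\,(\sin\theta,\cos\theta),\ I_2\big)\quad\text{under }\mathbb P_\theta. \tag{C.1}$$

*Step 4: The first-stage strength.* We claim that under the joint law of $\pi$ and the data, for every $\theta$,

$$\|g\|^2=\|\mu\|^2+nq\sigma_u^2+O_p(\sqrt k). \tag{C.2}$$

Let $f=g-\mu$. Then $\mathrm E\|f\|^2=nq\sigma_u^2=O(k)$ and $\mathrm E\|\mu\|^2\le\mathrm E\|g\|^2\le\sigma_u^2Rk$. The sum $\mu'(f+u)$ is a martingale in the filtration of the data. The sums $\mu'u$ and $f'u$ are martingales when $\pi$ is added to that filtration. All three are $O_p(\sqrt k)$, and hence so is $\mu'f$.

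Now apply (A.2) to $g+u$. Under the prior, $\|\tilde\pi\|^2/\sigma_u^2$ is $\chi_k^2$. By the form of the posterior, so is $\xi'A_n^{-1}\xi/\sigma_u^2$. Therefore

$$\|f+u\|^2=(1+q)\|L(g+u)\|^2=(1+q)\|u\|^2+O_p(\sqrt k).$$

Since $q\sqrt n=O(\sqrt k)$, we obtain $\|f\|^2=nq\sigma_u^2+O_p(\sqrt k)$. This proves (C.2).

Under the prior we also have $\tilde\pi'(I-B)\tilde\pi=\sigma_u^2\operatorname{tr}(I-B)+O_p(\sqrt k)$, which corresponds to Assumption 3a.

*Step 5: From random to fixed coefficients.* Suppose that finitely many quantities tend to zero in probability under the joint law. By Markov's inequality, there are sets $G_n$ with prior probability tending to one such that these quantities tend to zero in probability along every sequence $\pi_n\in G_n$. Restricting the prior to $G_n$ changes the mixture by $o(1)$ in total variation. For a bounded loss, some $\pi_n\in G_n$ therefore has risk at least the risk under the mixture minus $o(1)$.

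### Proof of Theorem 4.2

If $F\le F_0$, then $J_n=0$ and $\widehat b_t=0$ for all $t$. By (C.1), $\mathbb P_\theta$ does not depend on $\theta$, and it has property a). Call it $\mathbb P_n$. By (C.2), $\|g\|^2/(k\sigma_u^2)\to_pF_0\ge F$ for every $\theta$.

Given $\beta$, choose $\theta_n\in[0,180^\circ)$ with $\beta_{\theta_n}=\beta$. Since $\omega$ converges, $\theta_n$ converges, $c_{\theta_n}$ has a nonzero limit, and the error covariance has a positive definite limit. Step 5 now gives property b).

The two error probabilities of any test of $\mathbb P_n$ against itself sum to one. Step 5 transfers this to members of $\mathcal M$. A consistent estimator would give a consistent test, so none exists. ∎

### Proof of Theorem 5.1

We first show that

$$k^{-1}\sum_t\widehat b_t^2\to_pJ\quad\text{under }\mathbb P_0. \tag{C.3}$$

Consider the auxiliary process that uses the same draws of $(\pi,a,u)$ but never imposes the second constraint of Step 1. In it, $Z$ is a function of $a$ alone and is therefore independent of $(\pi,u)$. By the trace bound in Lemma 3.3,

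$$\|g\|^2=\sigma_u^2\operatorname{tr}(A_n-I)+O_p(\sqrt k)=k\sigma_u^2\overline F+o_p(k).$$

Equation (C.2) applies to this process too. It gives $\|\mu\|^2/k\to_p\sigma_u^2(\overline F-F_0)\ge\sigma_u^2(F-F_0)$.

Given $Z$, each $\mu_t$ is centered normal with variance at most $\sigma_u^2\|\tilde z_t\|^2$. Hence $\mathrm E\sum\mu_t^4=O(k)$ and $\max_t\mu_t^2=o_p(k)$. The actual process agrees with the auxiliary one until $\sum\widehat b_t^2$ reaches $kJ_n$, and afterwards $\widehat b_t=0$. This proves (C.3).

By (C.1),

$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\sin\theta\sum_t\widehat b_t\big(a_t\cos\theta-(b_t-\widehat b_t)\sin\theta\big)-\frac{\sin^2\theta}{2}\sum_t\widehat b_t^2 .$$

Let $\theta=\tau/\sqrt k$. The martingale $\sum\widehat b_t(b_t-\widehat b_t)$ is $O_p(\sqrt k)$. By (C.3) and (A.4), under $\mathbb P_0$,

$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\tau\Delta_n-\frac{\tau^2J}{2}+o_p(1),\qquad \Delta_n=\frac{1}{\sqrt k}\sum_t\widehat b_ta_t\to_dN(0,J).$$

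Moreover, $\sqrt k(\beta_\theta-\beta_0)\to c\tau$ with $c=\lim\sigma_\varepsilon/\omega$. Under these two conditions, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that

$$\sup_{\mathcal T\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}\ \mathrm E_\theta\,\ell\big(\sqrt k(\widehat\beta-\beta_\theta)\big)\ge\mathrm E\,\ell\big(N(0,c^2/J)\big).$$

Here $c^2/J=V^*$.

It remains to check that the models belong to $\mathcal M_\Omega$. Fix $\mathcal T$. By contiguity, (C.3) holds under $\mathbb P_\theta$ for each $\tau\in\mathcal T$. Then (C.2) gives $\|g\|^2/(k\sigma_u^2)\to_pF$. Since all $d_t$ are equal, $\bar d$ is non-random and $K(g+u)=\mu$, so stability also follows from (C.3). Finally, $\beta_\theta\to\beta_0$, and the error covariance tends to $\Omega$.

For each $n$, choose the maximizing $\tau$ and then choose $\pi_n$ by Step 5. This gives a member of $\mathcal M_\Omega$ whose risk is at least the maximum above minus $o(1)$. ∎

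## Appendix D: Proof of Theorem 4.3

*Step 1: Size and exogeneity of the instrument.* We show that for $a\in\{g,u,\varepsilon\}$ and $e\in\{u,\varepsilon\}$,

$$\Pr\big(\|(I-L)a\|^2\le Ck\big)\to1,\qquad \|Ka\|^2=O_p(k),\qquad e'Ka=O_p(\sqrt k), \tag{D.1}$$

where $C$ depends only on $R$ and $\Omega$. We have

$$((I-L)a)_t=(1-d_t)a_t+d_t\widehat a_t,\qquad 0\le1-d_t\le1-d_t^2\le q_t .$$

Hence $1-\bar d\le Rk/n$. Also $\bar d\ge(1+R)^{-1/2}$.

For $a=g$, both $\|(I-L)g\|^2$ and $\sum d_t^2\widehat g_t^2$ are at most $4\|g\|^2$, which is $O(k)$ by (A.1). For $a\in\{u,\varepsilon\}$, the inequality $\|La\|^2\le\|a\|^2$ reads

$$\sum d_t^2\widehat a_t^2\le\sum(1-d_t^2)a_t^2+2\sum d_t^2\widehat a_ta_t .$$

Taking expectations gives $\mathrm E\sum d_t^2\widehat a_t^2\le\sigma_a^2Rk$. The last sum is therefore a martingale of order $O_p(\sqrt k)$. The first sum on the right is at most $\sigma_a^2Rk+O_p(\sqrt k)$. This proves the first claim. The second follows from $\bar dK=(I-L)-(1-\bar d)I$ and $k=O(n)$.

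For the third claim, $c=\mathrm E[e_ta_t\mid\mathcal F_{t-1}]$ is a constant, and $\sum_t(\bar d-d_t)=0$. Hence

$$\bar d\,e'Ka=\sum(1-d_t)(e_ta_t-c)-(1-\bar d)\sum(e_ta_t-c)+\sum d_t\widehat a_te_t .$$

The three sums are martingales with variances $O(k)$, $O(n)$ and $O(k)$. Since $1-\bar d=O(k/n)$, this proves (D.1).

*Step 2: The signal.* Let $\phi=n^{-1}\log\det A_n$ and $\bar\phi=n^{-1}\log\det\overline A$, so that $0\le\phi\le\bar\phi=O(k/n)$. The arithmetic mean of the $d_t$ is at least their geometric mean, which gives $\bar d^{\,-2}\le e^\phi$. By Lemma 3.2,

$$\begin{aligned}\|Lw\|^2/\bar d^{\,2}&\le e^\phi\big(\|u\|^2+n\sigma_u^2(\bar\phi-\phi)\big)+o_p(k)\\&=\|u\|^2+n\sigma_u^2\big(e^\phi(1+\bar\phi-\phi)-1\big)+o_p(k)\\&\le\|u\|^2+n\sigma_u^2(e^{\bar\phi}-1)+o_p(k).\end{aligned}$$

The second line uses $(e^\phi-1)(\|u\|^2-n\sigma_u^2)=O_p(k/\sqrt n)$. By (3.1), $n(e^{\bar\phi}-1)=kF_0+o(k)$. Moreover, $\|w\|^2=\|g\|^2+\|u\|^2+O_p(\sqrt k)$. Inequality (4.3) now follows from Assumption 3b and the identity

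$$2w'Kw-\|Kw\|^2=\|w\|^2-\|Lw\|^2/\bar d^{\,2}. \tag{D.2}$$

In particular, $w'Kw\ge k\sigma_u^2(F-F_0)/2-o_p(k)$. By (D.1), $w'Kw=g'Kw+O_p(\sqrt k)$. The Cauchy–Schwarz inequality and (A.1) then show that $\|Kw\|^2/k$ is also bounded away from zero with probability tending to one.

*Step 3: The estimator.* By (D.1), $\|H'\varepsilon\|=O_p(\sqrt k)$ and $x'Kw=w'Kw+O_p(\sqrt k)$. The vector $Kw$ is a combination of the columns of $H$ with bounded coefficients. Hence $\|H'x\|/k$ is bounded away from zero, and

$$|\widetilde\beta-\beta|\le\|H'\varepsilon\|/\|H'x\|=O_p(k^{-1/2}).$$

It follows that $\widetilde\varepsilon'\widetilde\varepsilon/n=\sigma_\varepsilon^2+O_p(k^{-1/2})$ and $\widetilde\varepsilon'x/n=\sigma_{\varepsilon\nu}+O_p(k^{-1/2})$. Consequently,

$$\widetilde w=(1+\delta_1)w+\delta_2\varepsilon,\qquad \delta_1,\delta_2=O_p(k^{-1/2}). \tag{D.3}$$

By (D.1), $x'Kw$ and $x'K\varepsilon$ are $O_p(k)$. Therefore

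$$h'\varepsilon=\varepsilon'Kw+O_p(1),\qquad h'x=w'Kw+O_p(\sqrt k),\qquad h'h=\|Kw\|^2+O_p(\sqrt k), \tag{D.4}$$

and

$$\sqrt k(\widehat\beta_\lambda-\beta)=\sqrt k\,\frac{\varepsilon'Kw}{w'Kw}+o_p(1)=O_p(1).\qquad∎ \tag{D.5}$$

## Appendix E: Proof of Theorem 5.2 and Corollary 5.2.1

*Part a).* By (4.3),

$$\frac{(w'Kw)^2}{\|Kw\|^2}\ge2w'Kw-\|Kw\|^2\ge k\sigma_u^2(F-F_0)-o_p(k). \tag{E.1}$$

The claim follows from (D.4).

In the remaining parts the errors are normal. Then $\varepsilon_t$ is $N(0,\sigma_\varepsilon^2)$ given $\mathcal F_{t-1}$ and $u_t$. We may therefore treat $w_t$ and $(Lw)_t$ as predictable with respect to $\varepsilon_t$.

*Part b).* There is a non-random sequence $d_n^\circ$ with $\bar d-d_n^\circ=o_p(\sqrt{k/n})$. For $\gamma>0$ this follows from stability, and for $\gamma=0$ we take $d_n^\circ=1$. The vector $h^\circ=d_n^\circ w-Lw$ is predictable, and $\bar dKw-h^\circ=(\bar d-d_n^\circ)w$. Hence

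$$\bar d\,\varepsilon'Kw=\varepsilon'h^\circ+o_p(\sqrt k),\qquad \bar d\,\|Kw\|=\|h^\circ\|+o_p(\sqrt k).$$

By stability and Appendix D, $\|h^\circ\|^2/k$ differs by $o_p(1)$ from a non-random sequence that is bounded away from zero and infinity. By (A.4), $\varepsilon'h^\circ/(\sigma_\varepsilon\|h^\circ\|)\to_dN(0,1)$. By (D.4), the $t$-statistic differs from this ratio by $o_p(1)$. The risk bound follows from part a), because $\ell$ is bounded and monotone in the absolute error.

*Part c).* We use the method of mixtures (see Abbasi-Yadkori, Pál and Szepesvári, 2011). Let $X$ be the $n\times2$ matrix with the predictable columns $(I-L)w$ and $\sqrt{k/n}\,w$. Then

$$Kw=Xv,\qquad v=\big(1,\ -(1-\bar d)\sqrt{n/k}\big)'/\bar d,$$

and $\|v\|$ is bounded by a constant. By (D.1), $\operatorname{tr}(X'X)\le C_1k$ with probability tending to one.

For each $b\in\mathbb R^2$, the variable $\exp(b'X'\varepsilon/\sigma_\varepsilon-\|Xb\|^2/2)$ has mean one. Integrating over $b\sim N(0,r^2I_2/k)$ gives

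$$\mathrm E\Big[\det\big(I_2+r^2X'X/k\big)^{-1/2}e^{Q/2}\Big]=1,\qquad Q=\varepsilon'X\big(X'X+kI_2/r^2\big)^{-1}X'\varepsilon/\sigma_\varepsilon^2 .$$

By Markov's inequality, $\Pr(Q>s)\le(1+C_1r^2)e^{-s/2}+o(1)$ for every $s$. By the Cauchy–Schwarz inequality,

$$(\varepsilon'Kw)^2\le\sigma_\varepsilon^2Q\big(\|Kw\|^2+k\|v\|^2/r^2\big).$$

Together with (D.5), (E.1) and the lower bound on $w'Kw$, this gives

$$k(\widehat\beta_\lambda-\beta)^2\le Q\,(V^*+C_2/r^2)+o_p(1).$$

The claim follows because $r^2/(V^*+C_2/r^2)\ge r^2/V^*-C_2/(V^*)^2$. ∎

### Proof of Corollary 5.2.1

The proof of (D.1) uses only Assumptions 1 and 2 and the bound $\|g\|^2=O(k)$. Hence (D.1) holds for every $l\in\Lambda$. The matrix $H$ still contains $K_\lambda[y,x]$, so (D.3) remains true.

By (D.2) applied to $\widetilde w$, the value $\widehat\lambda$ maximizes

$$2\widetilde w'K_l\widetilde w-\|K_l\widetilde w\|^2=2w'K_lw-\|K_lw\|^2+O_p(\sqrt k).$$

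Thus (4.3) holds with $K_{\widehat\lambda}$ in place of $K_\lambda$, and so do (D.4), (D.5) and (E.1). This gives the rate and part a). Part c) follows from a union bound over $\Lambda$. Part b) follows by applying its proof at the limit of $\widehat\lambda$. ∎
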